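# The Price of Convexity in Semi-Supervised Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised ordinal regression can be carried out with an unbiased risk estimator that removes one of the $K$ classes and gives weight $\gamma$ to unlabeled data. Tsuchiya et al. (2019) gave a sufficient condition for this estimator to be convex whichever class is removed. We determine how much absolute error such a guarantee must cost, over all surrogate losses and all prediction rules. For models with one output, the smallest worst-case excess error at the population optimum is $\Theta(\min\{\gamma K^2,\sqrt\gamma K\})$, and the lower bound persists with learned thresholds. With two outputs it is $\Theta(\gamma K)$ for $K\ge5$, attained by a new surrogate built from a logarithmic barrier on a parabola. With $2\le d<\log_2K$ outputs it is $\gamma K2^{-\Theta(d)}$, uniformly over $0<\gamma<1$. Finally, a one-output surrogate tailored to a single removed class $k$ has optimal error $\Theta(\gamma\min\{k-1,K-k\})$.

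## 1 Introduction

In ordinal regression, a label such as a disease stage or a credit rating is predicted from an ordered set $\{1,\dots,K\}$. With fully labeled data, the mean absolute error is easy to handle. The least absolute deviation loss is convex, needs one real output, and is Fisher-consistent (Ramaswamy and Agarwal, 2016; Pedregosa et al., 2017).

To use unlabeled data without geometric assumptions, Tsuchiya et al. (2019) extended the risk rewriting of Sakai et al. (2017) to ordinal labels. Their estimator subtracts one loss from another, so it need not be convex. They proved convexity for the least-squares loss, and for the all threshold (AT) loss under the linear-odd condition. Similar sufficient conditions are known for noisy labels and positive-unlabeled data (Natarajan et al., 2013; du Plessis et al., 2015; van Rooyen and Williamson, 2015; Patrini et al., 2016). The same subtraction occurs in prediction-powered inference (Angelopoulos et al., 2023), where Takeishi et al. (2026) treat quantile regression by smoothing. These works do not say how accurate the best convexity-preserving surrogate can be.

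Another line of work bounds the number of outputs of a consistent convex surrogate (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Trade-offs between outputs and accuracy have been studied for the zero-one and Jaccard losses (Nueve et al., 2024; Zhang, 2026). For the absolute loss this theory yields no obstruction, since one output suffices even for a differentiable surrogate (Khurana et al., 2025). Failures of particular threshold methods were examined by Yamasaki and Tanaka (2024). We know of no published lower bound on the error of all surrogates whose semi-supervised risk is convex.

We prove such bounds and construct surrogates that match them, as summarized in Table 1. For every fixed number of outputs, the dependence on $\gamma$ and $K$ is determined up to a constant factor. The second output is special: it improves $\sqrt\gamma$ to $\gamma$, whereas no fixed number of outputs improves the exponent further.

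**Table 1:** Infimum of the worst-case excess absolute error, for $K\ge3$ and $0<\gamma<1$.

| Outputs | Convex for every removed class | Convex for one given class $k$ |
|---|---|---|
| $d=1$ | $\Theta(\min\{\gamma K^2,\sqrt\gamma K\})$ | $\Theta(\gamma\min\{k-1,K-k\})$ |
| $2\le d<\log_2K$ | $\gamma K\,2^{-\Theta(d)}$ | $0$ |
| $d\ge\log_2K$ | $0$ | $0$ |

## 2 Preliminaries

This section defines the error of a surrogate and the convexity requirement.

### 2.1 Surrogates for the Absolute Loss

Let $\mathcal Y=\{1,\dots,K\}$, $N=K-1$, and $N_d=\lfloor N/2^d\rfloor$. Write $\Delta$ for the set of distributions on $\mathcal Y$ and $\delta_y$ for the point mass at $y$. For $p\in\Delta$ and $z\in[1,K]$, put

$$L_p(z)=\sum_y p_y|z-y|,\qquad \operatorname{reg}_p(z)=L_p(z)-\min L_p .$$

The convex function $L_p$ has slope $2\sum_{y\le j}p_y-1$ on $[j,j+1]$. Since $\operatorname{reg}_p$ is nonnegative and affine between integers, rounding $z$ to a nearest label at most doubles it.

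A *surrogate with $d$ outputs* consists of a nonempty convex set $U\subset\mathbb R^d$, convex functions $\psi_y:U\to[0,\infty)$ for $y\in\mathcal Y$, and a link $h:U\to\mathcal Y$. A decision function $f:\mathcal X\to U$ predicts $h(f(x))$. We write $\psi_p=\sum_yp_y\psi_y$ and assume that $\psi_p$ attains its minimum whenever $p_1,p_K>0$. No smoothness is assumed.

The *bias* of the surrogate is

$$\sup\{\operatorname{reg}_p(h(u)):\ p\in\Delta,\ u\in\arg\min\psi_p\}.$$

This is the worst excess mean absolute error of a population minimizer over all measurable $f$. It is zero exactly when the surrogate is Fisher-consistent.

### 2.2 Convexity of the Semi-Supervised Risk

Suppose that we have labeled data $(x_j,y_j)_{j\le n_{\rm L}}$ and unlabeled data $(x^{\rm U}_j)_{j\le n_{\rm U}}$. Take the class priors to be the empirical class frequencies. The estimator of Tsuchiya et al. (2019) with removed class $k$ is then

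$$\frac1{n_{\rm L}}\sum_{j}\Big[\psi_{y_j}(f(x_j))-\gamma\psi_k(f(x_j))\Big]+\frac{\gamma}{n_{\rm U}}\sum_{j}\psi_k(f(x_j^{\rm U})).\tag{1}$$

For distinct inputs, (1) is a separable function of the outputs of $f$. It is therefore convex in these outputs, for every sample and every $k$, exactly when the following condition holds.

**Definition 1.** Let $0<\gamma\le1$. A surrogate is *$\gamma$-convex* if $\psi_y-\gamma\psi_k$ is convex for all $y,k\in\mathcal Y$. We denote by $\mathcal E(K,d,\gamma)$ the infimum of the bias over all $\gamma$-convex surrogates with $d$ outputs.

With such a surrogate and a linear-in-parameter model, minimizing (1) subject to the outputs lying in $U$ is a convex problem. The surrogates in Theorem 14 of Tsuchiya et al. (2019) are $\gamma$-convex for every $\gamma$, because their differences $\psi_y-\psi_k$ are affine.

*Remark.* Replacing $k$ in (1) by a pseudo-label $k(x)$ gives the prediction-powered objective of Angelopoulos et al. (2023). Its convexity for all pseudo-labels is again Definition 1, so our bounds on $\mathcal E$ apply to it as well.

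## 3 Proposed Surrogates

We now give the constructions with two or more outputs.

**A Two-Output Surrogate.** For $s\ge0$, consider the Huber function

$$H(z,s)=\begin{cases}|z|&(|z|\ge s),\\ \tfrac12(z^2/s+s)&(|z|<s).\end{cases}$$

Let $t_y=(y-1)/N$ and $U=\{(\mu,v):\mu^2<v\le\mu\}$. For $\tau>0$, define

$$\psi_y(\mu,v)=H\big(\mu-t_y,\ v-2t_y\mu+t_y^2\big)-\tau\log(v-\mu^2).\tag{2}$$

The link $h(\mu,v)$ is a label nearest to $1+N\mu$.

**Theorem 2.** *Let $K\ge2$, $0<\gamma<1$, and $\tau\ge5\gamma/(1-\gamma)$. Then (2) is $\gamma$-convex and has bias at most $2N\tau$. Moreover, for all $p\in\Delta$ and $u\in U$,*

$$\operatorname{reg}_p(h(u))\le4N\big(\psi_p(u)-\min\psi_p\big)+3N\tau .$$

Appendix A contains the proof. Taking expectations in the last inequality gives an excess risk bound for every decision function.

**Role of the Second Output.** The intuition is as follows, with labels scaled to $[0,1]$. Smoothing the absolute loss at scale $\sigma$ creates curvature $1/\sigma$. To obtain $\gamma$-convexity, we add a label-independent term with curvature about $\gamma/\sigma$. With one output, these two changes cost about $\sigma+\gamma/\sigma$, which is at least $2\sqrt\gamma$.

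In (2), the exact absolute loss lives on the parabola $v=\mu^2$, and the smoothing scale is essentially $\sigma=v-\mu^2$. Because the parabola is curved, the barrier supplies curvature $\tau/\sigma$ even along it. Yet the barrier costs only $\tau$, however small $\sigma$ becomes.

Joint convexity of $H$ in location and scale goes back to Huber (1981). The bound on the cost of a barrier is standard in interior-point methods (Nesterov and Nemirovskii, 1994).

**Further Outputs.** Call a $\gamma$-convex surrogate *regular* if $U$ is compact, each $\psi_y$ has a Lipschitz gradient, and each $\psi_y-\gamma\psi_k$ is strongly convex. We allow $d=0$, in which case $U$ is a point. One more output can simulate one step of bisection.

**Lemma 3.** *Let $0<\gamma<1$ and $\varepsilon>0$. Suppose that a regular $\gamma$-convex surrogate for $K$ labels has $d$ outputs and bias $b$. Then there is a regular $\gamma$-convex surrogate for $2K$ labels with $d+1$ outputs and bias at most $\max\{b,\varepsilon\}$.*

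The proof is in Appendix B.

## 4 Theoretical Analysis

This section shows that the rates in the first result column of Table 1 are optimal. We begin with one output, which is the case of threshold models.

### 4.1 One Output

Put $\Lambda=\min\{\gamma N^2,\sqrt\gamma N\}$.

**Theorem 4 (One output).** *For $K\ge3$ and $0<\gamma\le1$,*

$$\Lambda/640\le\mathcal E(K,1,\gamma)\le3\Lambda .$$

A threshold model also has parameters $\theta$ that are shared by all inputs and fitted to the distribution. The next theorem gives a single distribution on which all such models fail.

**Theorem 5 (Learned thresholds).** *For $K\ge3$ and $0<\gamma\le1$, there is a distribution of $(X,Y)$, with finitely many inputs, that has the following property. Let $(\psi^\theta,h^\theta)_{\theta\in\Theta}$ be any family of $\gamma$-convex one-output surrogates with nondecreasing links. If $(f,\theta)$ minimizes $\mathbb E\,\psi^\theta_Y(f(X))$, then some minimizer $(f',\theta)$ has excess mean absolute error at least $\Lambda/2560$. If the functions $\psi^\theta_y$ are strictly convex, then $f'=f$.*

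Both theorems are proved in Appendix C.

*Remark.* Theorem 5 with $\gamma=1$ applies to the logistic AT loss with $\alpha_i(x)=\theta_i-f(x)$. Hence the Fisher-consistency in Proposition 5 of Tsuchiya et al. (2019) must be understood with an ordered vector $\alpha(x)$ chosen freely at each $x$, as in Pedregosa et al. (2017). In the threshold model, no other choice of loss gives both consistency and $\gamma$-convexity, however small $\gamma>0$ is.

### 4.2 Two or More Outputs

**Theorem 6 (Lower bound for any number of outputs).** *For $K\ge2$, $d\ge1$, and $0<\gamma\le1$,*

$$\mathcal E(K,d,\gamma)\ge2^{-16d-7}\,\gamma N_d .$$

The proof, in Appendix D, finds two distributions that share a surrogate minimizer but have well-separated medians. It starts from a quantitative version of the flats used by Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). It then repeatedly halves the label range, in the spirit of adversary proofs that bisection is optimal (Sikorski, 1982). The difficulty is that a surrogate does not make queries one at a time. Its outputs are coupled, and their scales can differ arbitrarily.

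Combining Theorem 6 with Section 3 gives the following result, whose upper bound is proved in Appendix B.

**Corollary 7.** *For $K\ge2$, $d\ge2$, and $0<\gamma<1$,*

$$2^{-16d-7}\,\gamma N_d\le\mathcal E(K,d,\gamma)\le154\,\gamma N_d .$$

If $K>2^d$, then $K2^{-d-1}\le N_d\le K2^{-d}$, so $\mathcal E(K,d,\gamma)=\gamma K2^{-\Theta(d)}$. If $K\le2^d$, the infimum is zero. For $K\ge5$ and $\gamma\le1/2$, the surrogate (2) with $\tau=10\gamma$ is optimal among two-output surrogates up to an absolute constant.

## 5 Choice of the Removed Class

So far one surrogate had to work for every $k$, as it does in Tsuchiya et al. (2019). One could instead select $k$ first and design the surrogate afterwards. The next theorem determines what this gains.

**Theorem 8.** *Fix $k\in\mathcal Y$ and $0<\gamma\le1$, and put $a=\min\{k-1,K-k\}$. Consider surrogates for which $\psi_y-\gamma\psi_k$ is convex for every $y$. With one output, the infimum of their bias lies between $\gamma a/26$ and $8\gamma a$. With two outputs, bias zero is attained.*

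The proof is in Appendix E. Tsuchiya et al. (2019) choose $k$ from the class counts, on statistical grounds. Theorem 8 shows that its position in the order also matters. With one output, convexity and Fisher-consistency are compatible exactly when $k\in\{1,K\}$.

## 6 Conclusions

We determined the excess absolute error caused by keeping the semi-supervised risk convex. For many classes and small $\gamma$, it is of order $\sqrt\gamma K$ with one output and $\gamma K$ with any fixed number of outputs above one.

These results concern population minimizers, and we have not studied the finite-sample behavior of (2). The constants are not optimized, and the base of the exponential in Corollary 7 remains open. The upper bound in that corollary also excludes the endpoint $\gamma=1$.

## Appendix A: Proof of Theorem 2

Write $\psi_y=\varphi_y+\tau\Phi$, where

$$\sigma=v-\mu^2\in(0,\tfrac14],\qquad\Phi=-\log\sigma,\qquad\varphi_y=H(z,s),$$

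with $z=\mu-t_y$ and $s=v-2t_y\mu+t_y^2=\sigma+z^2$. Both $z$ and $s$ are affine in $(\mu,v)$.

The function $H(z,s)=\inf_{s'>s}\frac12(z^2/s'+s')$ is jointly convex and continuous, and $H(z,s)\ge|z|$. Its gradient is locally Lipschitz on $s>0$. Thus $\varphi_y$ is convex and continuous on the closure of $U$. The sublevel sets of $\Phi$ in $U$ are compact, so every $\psi_p$ attains its minimum.

**Convexity.** Let dots denote derivatives along a line in $U$. We have $\dot s=\dot\sigma+2z\dot\mu$ and $|z|\le1$. Almost everywhere on the line, $\ddot\varphi_y$ equals $(\dot z-z\dot s/s)^2/s$ if $|z|<s$, and zero otherwise. Since $s\ge\sigma$, the Cauchy–Schwarz inequality gives

$$\ddot\varphi_y\le\frac{(3|\dot\mu|+|\dot\sigma|)^2}{\sigma}\le\Big(\frac92+\frac14\Big)\frac{2\dot\mu^2+4\dot\sigma^2}{\sigma}.$$

On the other hand,

$$\ddot\Phi=\frac{2\dot\mu^2}{\sigma}+\frac{\dot\sigma^2}{\sigma^2}\ge\frac{2\dot\mu^2+4\dot\sigma^2}{\sigma}.\tag{3}$$

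Hence $5\Phi-\varphi_k$ is convex for every $k$. All three terms in

$$\psi_y-\gamma\psi_k=\varphi_y+\gamma(5\Phi-\varphi_k)+\big((1-\gamma)\tau-5\gamma\big)\Phi\tag{4}$$

are therefore convex.

**Error bound.** Let $m$ be a median label of $p$, and put $w=(t_m,t_m^2)$. At $w$ we have $s=z^2\le|z|$, so $\varphi_p(w)=L_p(m)/N$. At any $u=(\mu,v)\in U$ we have $\varphi_p(u)\ge L_p(1+N\mu)/N$.

For $0<\lambda<1$, let $u_\lambda=(1-\lambda)u+\lambda w$. Concavity of $\sigma$ gives $\sigma(u_\lambda)\ge(1-\lambda)\sigma(u)$. Hence $u_\lambda\in U$ and

$$\min\psi_p\le\psi_p(u_\lambda)\le\psi_p(u)-\lambda\big(\varphi_p(u)-\varphi_p(w)\big)-\tau\log(1-\lambda).$$

After rounding, we obtain

$$\operatorname{reg}_p(h(u))\le\frac{2N}{\lambda}\Big(\psi_p(u)-\min\psi_p-\tau\log(1-\lambda)\Big).$$

Letting $\lambda\to0$ at a minimizer proves the bias bound. Taking $\lambda=1/2$ proves the other inequality. ∎

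## Appendix B: Proofs of Lemma 3 and Corollary 7

**Proof of Lemma 3.** Let $(U^\circ,\psi^\circ,h^\circ)$ be the given surrogate, and put $\rho=\varepsilon/(2K)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[\rho,\infty)$ and $0$ on $(-\infty,-\rho]$.

For $y\le2K$, let $s_y=1$ if $y\le K$ and $s_y=-1$ otherwise. Put $y_{\rm L}=\min\{y,K\}$ and $y_{\rm R}=\max\{y-K,1\}$. On $[-1,1]\times U^\circ$, define

$$\psi_y(t,u)=\tfrac12(t-s_y)^2+\xi\big[\chi(t)\psi^\circ_{y_{\rm L}}(u)+(1-\chi(t))\psi^\circ_{y_{\rm R}}(u)\big],$$

where $\xi>0$ will be small. The link returns $h^\circ(u)$ if $t>\rho$, returns $K+h^\circ(u)$ if $t<-\rho$, and returns $K$ otherwise.

By regularity, there are $c,C>0$ independent of $\xi$ such that the second derivative of $\psi_y-\gamma\psi_k$ along any line is almost everywhere at least

$$(1-\gamma-C\xi)\dot t^2+\xi\big(c\|\dot u\|^2-C|\dot t|\|\dot u\|\big)\ \ge\ \Big(1-\gamma-C\xi-\frac{C^2\xi}{2c}\Big)\dot t^2+\frac{c\xi}{2}\|\dot u\|^2 .$$

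So the new surrogate is regular and $\gamma$-convex for small $\xi$.

Let $(t,u)$ minimize $\psi_p$, and put $\bar s=\sum_yp_ys_y$. This is the slope of $L_p$ on $[K,K+1]$. Comparing $(t,u)$ with $(\bar s,u)$ gives $\frac12(t-\bar s)^2\le\xi\max_{y,u'}\psi_y^\circ(u')$. Hence $|t-\bar s|\le\rho$ for small $\xi$, uniformly in $p$.

If $|t|\le\rho$, then $|\bar s|\le2\rho$, and convexity of $L_p$ gives $\operatorname{reg}_p(K)\le2\rho K=\varepsilon$.

If $t>\rho$, then $\bar s>0$, so a median lies in $\{1,\dots,K\}$. Also, $u$ minimizes the $\psi^\circ$-risk for the law of $Y_{\rm L}$. For $z\le K$, the difference $|z-y|-|z-y_{\rm L}|$ does not depend on $z$. Thus the regret is at most $b$. The case $t<-\rho$ is symmetric. ∎

**Proof of Corollary 7.** The lower bound is Theorem 6. For the upper bound, note that a surrogate can be restricted to the first $K$ labels, with its link truncated at $K$, without increasing its bias. Note also that $2^j(N_j+1)\ge K$ for every $j$.

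Start from a constant prediction on $N_d+1$ labels and apply Lemma 3 $d$ times. This gives $\mathcal E(K,d,\gamma)\le N_d$, which suffices if $N_d=0$ or $\gamma>1/2$.

Otherwise, use (2) on $N_{d-2}+1$ labels with $\tau=11\gamma$. Since the $\varphi_y$ are bounded, all minimizers lie in one compact sublevel set of $\Phi$. Restricted to that set, the surrogate is regular by (3) and (4). Applying Lemma 3 $d-2$ times gives

$$\mathcal E(K,d,\gamma)\le22\gamma N_{d-2}\le22\gamma(4N_d+3)\le154\gamma N_d.\qquad∎$$

## Appendix C: Analysis of One-Output Surrogates (Proofs of Theorems 4 and 5)

We first prove two lemmas. For $0<\beta\le1/4$ and $1<y<K$, define

$$p^\pm=\frac{1\mp\beta}2\delta_1+\frac{1\pm\beta}2\delta_K,\qquad q_y^\pm=\frac23\delta_y+\frac{2\mp1}{12}\delta_1+\frac{2\pm1}{12}\delta_K .$$

Then $\operatorname{reg}_{p^-}(z)=\beta(z-1)$ and $\operatorname{reg}_{p^+}(z)=\beta(K-z)$. Every mixture $q$ of $q_y^-$ and $q_y^+$ satisfies $\operatorname{reg}_q(z)\ge|z-y|/3$.

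Let $u^\pm$ and $u_y^\pm$ be any surrogate minimizers for $p^\pm$ and $q_y^\pm$. Let $I_y$ be the closed interval with endpoints $u_y^\pm$. Call $y$ *removable* if $\psi_1-\gamma\psi_y$ and $\psi_K-\gamma\psi_y$ are convex.

**Lemma 9.** *Suppose that more than $12\beta/\gamma$ removable labels have pairwise disjoint intervals $I_y$ lying strictly between $u^-$ and $u^+$. Then $\psi_{p^-}$ and $\psi_{p^+}$ have a common minimizer.*

*Proof.* By reflection, assume $u^-<u^+$. Take a nondegenerate compact interval $I\subset(u^-,u^+)$ containing these $I_y$. Put $A=(\psi_1+\psi_K)/2$ and $S=(\psi_1-\psi_K)/2$, so that $\psi_{p^\pm}=A\mp\beta S$.

On $I$, both left and right derivatives satisfy $A'+\beta S'\ge0\ge A'-\beta S'$. That is, $|A'|\le\beta S'$. Let $M<\infty$ be the supremum of the one-sided derivatives of $S$ on $I$. If $M=0$, every point of $I$ is a common minimizer.

Suppose that $M>0$. The second-derivative measure of $A$ satisfies $A''(I)\le2\beta M$. Since $A\pm S$ are convex, $S'$ varies by at most $2\beta M$ on $I$. Hence $S'\ge M/2$ there.

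For one of the given labels, put $G=2\psi_y+A$, so that $3\psi_{q_y^\pm}=G\mp S/2$. By optimality, the left derivative of $G$ at $u_y^-$ is at most $-M/4$, and its right derivative at $u_y^+$ is at least $M/4$. Thus $G''(I_y)\ge M/2$. The function

$$A-\tfrac\gamma3G=\tfrac23(A-\gamma\psi_y)+\tfrac{1-\gamma}3A$$

is convex, so $A''(I_y)\ge\gamma M/6$. Summing over more than $12\beta/\gamma$ disjoint intervals contradicts $A''(I)\le2\beta M$. ∎

Next, let $1\le s\le a$. Let $\mathcal Y'$ be a set of removable labels that are at distance at least $s$ from one another and at least $a$ from both $1$ and $K$. The windows

$$W_1=\{z:z-1<a/2\},\quad W_K=\{z:K-z<a/2\},\quad W_y=\{z:|z-y|<s/2\}\ \ (y\in\mathcal Y')$$

are pairwise disjoint.

**Lemma 10.** *If $|\mathcal Y'|>12\beta/\gamma$, then the bias is at least $\min\{\beta a/2,\ s/6\}$.*

*Proof.* Suppose that the bias is smaller. On a line, any point between minimizers of two convex functions minimizes some mixture of them, since their subgradients there have opposite weak signs. Hence $h(I_y)\subset W_y$. Also $h(u^-)\in W_1$ and $h(u^+)\in W_K$. So the $I_y$ are disjoint and avoid $u^\pm$.

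If some $I_y$ is not between $u^-$ and $u^+$, then one of these two points lies between the other and $u_y^+$. Say that it is $u^-$; the other case is symmetric. Then $u^-$ is a minimizer for a mixture $p$ of $p^+$ and $q_y^+$. On $[1,y]$, the slope of $L_p$ is at most $-\beta$. Therefore $\operatorname{reg}_p(h(u^-))\ge\beta a/2$, a contradiction.

Lemma 9 now gives a common minimizer for $p^\pm$. Its link must lie in both $W_1$ and $W_K$, which is impossible. ∎

**Proof of Theorem 4.** For the lower bound, choose

$$a=\lceil N/4\rceil,\qquad s=\lceil\sqrt\gamma N/4\rceil,\qquad\beta=\frac{\gamma N}{80s}\le\frac1{20}.$$

At least $\lfloor N/2\rfloor\ge N/3$ labels satisfy $N/4\le y-1\le3N/4$. Let $\mathcal Y'$ contain every $s$-th one, starting from the first. Since $s\le\max\{1,\sqrt\gamma N/2\}$, we have

$$\frac{|\mathcal Y'|}2\ge\frac N{6s}>\frac{12\beta}\gamma,\qquad\frac{\beta a}2\ge\frac\Lambda{640},\qquad\frac s6\ge\frac\Lambda{24}.\tag{5}$$

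Lemma 10 gives the lower bound.

For the upper bound, if $\gamma>1/2$, a constant prediction has bias at most $N\le2\Lambda$. If $\gamma\le1/2$, put $w=\sqrt\gamma N$ and consider these two surrogates on $[1,K]$, each with the rounding link:

$$H(u-y,w)+\frac\gamma w\Big(u-\frac{K+1}2\Big)^2,\qquad\quad|u-y|+2\gamma\sum_{j=1}^K|u-j| .$$

Both are $\gamma$-convex because $2\gamma(1-\gamma)\ge\gamma$. Both are at least $|u-y|$. They exceed it by at most $\frac34\sqrt\gamma N$ and $\gamma KN\le\frac32\gamma N^2$, respectively. These amounts bound the regret of a minimizer, and rounding at most doubles them. ∎

**Proof of Theorem 5.** Use the parameters in (5). Let $X$ have two atoms of mass $1/4$ with conditional laws $p^\pm$. For each $y\in\mathcal Y'$, add two atoms of mass $1/(4|\mathcal Y'|)$ with conditional laws $q_y^\pm$.

At a minimizer $(f,\theta)$, each value of $f$ minimizes its conditional $\psi^\theta$-risk. Take these values as $u^\pm$ and $u_y^\pm$. There are three cases.

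1. If $h^\theta(u^-)\notin W_1$ or $h^\theta(u^+)\notin W_K$, the excess error is at least $\beta a/8\ge\Lambda/2560$.
2. If at least half of the $y\in\mathcal Y'$ have one of $h^\theta(u_y^\pm)$ outside $W_y$, it is at least $s/48\ge\Lambda/192$.
3. Otherwise, monotonicity of $h^\theta$ shows that at least half of the $I_y$ are disjoint and lie strictly between $u^-$ and $u^+$. By (5) and Lemma 9, $p^-$ and $p^+$ have a common minimizer. Assigning it to both atoms gives a minimizer $(f',\theta)$ with excess error at least $\beta N/4\ge\Lambda/320$.

Under strict convexity the conditional minimizers are unique, so $f'=f$. ∎

## Appendix D: Proof of Theorem 6

Fix a $\gamma$-convex surrogate with $d$ outputs, and assume $N_d\ge1$. Let $\mathcal G\subset[0,\infty)^K$ be the closed convex hull of the loss vectors $(\psi_y(u))_{y\in\mathcal Y}$, $u\in U$. Define

$$B(p)=\inf_{g\in\mathcal G}\langle p,g\rangle=\inf\psi_p,\qquad r_p(g)=\langle p,g\rangle-B(p)\ge0 .$$

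We call $(p,g)$ an *optimal pair* if $p\in\Delta$ has positive entries, $g\in\mathcal G$, and $r_p(g)=0$.

We use two standard facts about a $p\in\Delta$ with positive entries (Rockafellar, 1970, Theorem 23.4, Corollary 23.5.3, and Theorem 27.4).

- The concave function $B$ has supergradients at $p$, and they are exactly the $g$ for which $(p,g)$ is optimal.
- Let $E$ be a subspace and $\bar g\in\mathcal G$. If $p$ locally minimizes the convex function $p'\mapsto r_{p'}(\bar g)$ on $p+E$, then $\bar g-g\perp E$ for some optimal pair $(p,g)$.

The assumption of $\gamma$-convexity enters only through the next lemma.

**Lemma 11.** *For each $p\in\Delta$, there is a subspace $Z_p\subset\mathbb R^K$ of codimension at most $d$ such that*

$$|\langle v,g-g'\rangle|\le\frac{\|v\|_1}\gamma\max\{r_p(g),r_p(g')\}\qquad(v\in Z_p,\ g,g'\in\mathcal G).$$

*Proof.* The function $\psi_p-\gamma\psi_y=\sum_kp_k(\psi_k-\gamma\psi_y)$ is convex. Hence $\psi_y-(\psi_p-B(p))/\gamma$ is concave, and it lies below the convex function $\psi_y$.

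Separate the hypograph of the former properly from the epigraph of the latter in $\operatorname{aff}(U)\times\mathbb R$. The hyperplane is not vertical, because both sets project onto $U$. We obtain an affine function $\langle m_y,u\rangle+c_y$ such that, on $U$,

$$0\le\psi_y(u)-\langle m_y,u\rangle-c_y\le(\psi_p(u)-B(p))/\gamma .$$

Let $Z_p=\{v:\sum_yv_ym_y=0\}$. For $v\in Z_p$, with positive and negative parts $v_\pm$, every loss vector $g$ satisfies

$$-\|v_-\|_1r_p(g)/\gamma\le\langle v,g-c\rangle\le\|v_+\|_1r_p(g)/\gamma .$$

These inequalities are affine in $g$, so they extend to $\mathcal G$. Subtracting them for $g$ and $g'$ proves the claim. ∎

We now construct a decreasing sequence of sets of optimal pairs. The construction either finds two distributions that prove the theorem, or finds $d+1$ directions that contradict Lemma 11.

**The state.** At any time, for some $i\le d+1$, we have:

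- an interval $J=\{a,\dots,b\}$ of labels, a scale $\eta>0$, and a vector $\zeta\in\mathbb R^K$;
- directions $e_1,\dots,e_{i-1}$, each a difference of two point masses, and a compact convex set $C\subset\mathbb R^{i-1}$;
- a set $F\subset\{1,\dots,i-1\}$ of *free* indices, and a number $c_j$ for each remaining *pinned* index $j$.

Let $\Delta(J)$ denote the distributions supported on $J$. Consider the vectors

$$p=\zeta+\eta q+\sum_{j<i}x_je_j,\qquad q\in\Delta(J),\ x\in C.\tag{6}$$

Let $R$ be the set of optimal pairs $(p,g)$ with $p$ of this form and $\langle e_j,g\rangle=c_j$ for all pinned $j$. We regard $q$ and $x$ as part of the data of a pair. Define

$$w_j=2\cdot256^{\,i-j}\eta,\qquad\|x\|=\sum_{j\in F}|x_j|/w_j .$$

Put $\eta_0=\gamma/32$ and $\kappa=2^{-16d-1}\eta_0$. We maintain three invariants.

- **(I1)** Every vector (6) is a distribution with all entries at least $\kappa/K$.
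- **(I2)** For every vector (6) and every $a\le z<b$, the number $2\sum_{y\le z}p_y-1$ is within $\kappa$ of $\eta\,(2\sum_{y\le z}q_y-1)$.
- **(I3)** For every $q\in\Delta(J)$ and all free coefficients $(x_j)_{j\in F}$ with $\|x\|\le1$, some pair in $R$ has this $q$ and these free coefficients.

Initially $i=1$, $J=\mathcal Y$, $\eta=\eta_0$, and

$$\zeta=\frac{1-\eta_0-\kappa}2(\delta_1+\delta_K)+\frac\kappa K\sum_y\delta_y .$$

The invariants hold in this state.

**One round.** Let $R'\subset R$ consist of the pairs with $\|x\|\le1/16$. It is nonempty by (I3). It is compact by (I1), nonnegativity of $\mathcal G$, and continuity of $B$ on positive vectors. Taking maxima over $(p,g),(p',g')\in R'$, define

$$D=\max\ \operatorname{osc}_J(g-g'),\qquad V=\max\ \max_{j\in F}w_j|\langle e_j,g-g'\rangle| .$$

Here $\operatorname{osc}_J$ is the largest minus the smallest coordinate in $J$, and $V=0$ if $F$ is empty.

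Pinned directions are orthogonal to $g-g'$. Thus any two pairs in $R'$ satisfy

$$r_p(g')+r_{p'}(g)=\langle p-p',g'-g\rangle\le\eta D+V/8.\tag{7}$$

We distinguish three cases. In each update, the right-hand sides refer to the old state.

**Case 1: $V/8>\eta D$. We pin a direction.** Choose $l\in F$ and vectors $g^\pm$ from pairs in $R'$ such that $w_l\langle e_l,g^+-g^-\rangle=V$. Put $\bar g=(g^++g^-)/2$ and $c_l=\langle e_l,\bar g\rangle$.

Fix $q\in\Delta(J)$ and coefficients $(x_j)_{j\in F\setminus\{l\}}$ with $\sum_{j\in F\setminus\{l\}}|x_j|/w_j\le1/16$. We claim that some pair in $R$ has these data and satisfies $\langle e_l,g\rangle=c_l$.

By (I3), there is a pair $(p^0,g^0)\in R'$ with these data and $x_l=0$. By (7), $r_{p^0}(g^\pm)<V/4$. Let $\hat p$, with coefficients $\hat x$, minimize $r_p(\bar g)$ over all vectors (6) with these data. Then $r_{\hat p}(\bar g)<V/4$.

We have $\langle p,g^+-g^-\rangle=r_p(g^+)-r_p(g^-)$, and both regrets are nonnegative. It follows that

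$$|\langle p^0,g^+-g^-\rangle|<V/4,\qquad|\langle\hat p,g^+-g^-\rangle|\le2r_{\hat p}(\bar g)<V/2 .$$

These two inner products differ by $\hat x_lV/w_l$. Hence $|\hat x_l|<3w_l/4$, and so $\|\hat x\|<1$.

Let $E$ be spanned by $e_l$ and the pinned directions. Every $p\in\hat p+E$ close to $\hat p$ can be written with the same $q$ and with $\|x\|\le1$, although $x$ may lie outside $C$. By (I3), some $(\tilde p,\tilde g)\in R$ has the same $q$ and free coefficients as $p$. The difference $p-\tilde p$ is a combination of pinned directions, so it is orthogonal to $\bar g-\tilde g$. Therefore

$$r_p(\bar g)\ge\langle p,\bar g-\tilde g\rangle=\langle\tilde p,\bar g-\tilde g\rangle=r_{\tilde p}(\bar g)\ge r_{\hat p}(\bar g).$$

Thus $\hat p$ is a local minimizer on $\hat p+E$. Some optimal pair $(\hat p,\hat g)$ then has $\bar g-\hat g\perp E$, which proves the claim.

Now pin $l$ with value $c_l$, and update

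$$\zeta\leftarrow\zeta+\tfrac{15}{32}\eta(\delta_a+\delta_b),\qquad\eta\leftarrow\eta/16 .$$

A new $q$ corresponds to the old distribution $q/16+\frac{15}{32}(\delta_a+\delta_b)$, so (I1) and (I2) persist. Each $w_j$ is divided by $16$, so the claim gives (I3). The new $R$ is contained in the old $R$.

**Case 2: $V/8\le\eta D$ and $D>0$. We halve the interval.** Choose $g,g'$ attaining $D$. Put $T_i=(g-g')/D$ and $\eta_i=\eta$. By (7) and Lemma 11, for every $p$ occurring in $R'$,

$$|\langle v,T_i\rangle|\le2\eta_i\|v\|_1/\gamma\qquad(v\in Z_p).\tag{8}$$

Let $m=\lfloor(a+b)/2\rfloor$. The halves $\{a,\dots,m\}$ and $\{m,\dots,b\}$ overlap, and $\operatorname{osc}_JT_i=1$. So one half contains labels $y,y'$ with $T_i(y)-T_i(y')\ge1/2$. Put $e_i=\delta_y-\delta_{y'}$. Then

$$\langle e_i,T_i\rangle\ge\tfrac12,\qquad|\langle e_j,T_i\rangle|\le8\eta/w_j=4\cdot256^{\,j-i}\quad(j<i).\tag{9}$$

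For pinned $j$, the inner product is in fact zero.

If $i=d+1$, stop. Otherwise, replace $J$ by the other half. Let $o\in\{a,b\}$ be the outer endpoint of that half, and put $\nu=\frac12\delta_o+\frac14(\delta_y+\delta_{y'})$ and $\lambda=2^{-12}$. Update

$$\zeta\leftarrow\zeta+(1-\lambda)\eta\nu,\qquad C\leftarrow\{x\in C:\|x\|\le\tfrac1{16}\}\times[-\tfrac\eta8,\tfrac\eta8],$$

$$\eta\leftarrow\lambda\eta,\qquad F\leftarrow F\cup\{i\},\qquad i\leftarrow i+1 .$$

In terms of the old $i$ and $\eta$, new data $(q,x_i)$ correspond to $\lambda q+(1-\lambda)\nu+x_ie_i/\eta$. This is a distribution on the old $J$, because $(1-\lambda)/4\ge1/8$. This gives (I1).

At every cut inside the new $J$, the cumulative mass of $\nu$ is $1/2$ and that of $e_i$ is zero. This gives (I2).

Each old $w_j$ is divided by $16$, and the new direction has $w_i=512\lambda\eta=\eta/8$. So (I3) follows from the old (I3). The new $R$ is contained in the old $R'$.

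**Case 3: $D=V=0$. We stop.**

The construction ends after at most $d$ updates of each kind, since each direction is pinned at most once. Throughout it,

$$b-a\ge N_d,\qquad\eta\ge2^{-12d}\,2^{-4d}\,\eta_0=2\kappa.\tag{10}$$

**The construction cannot stop in Case 2.** Suppose that it does, and take $p$ from the final $R'$. By nesting, (8) holds at this $p$ for every $i\le d+1$.

Since $Z_p$ has codimension at most $d$, there are coefficients $\alpha_j$, not all zero, with $v=\sum_{j=1}^{d+1}\alpha_je_j\in Z_p$. Choose $i$ maximizing $5^i|\alpha_i|$, and rescale so that $\alpha_i=1$. Then $|\alpha_j|\le5^{i-j}$ for all $j$.

For $j>i$, the direction $e_j$ is supported in the interval on which $T_i$ has oscillation one. Hence $|\langle e_j,T_i\rangle|\le1$. Together with (9), this gives

$$\langle v,T_i\rangle\ge\frac12-\sum_{t\ge1}5^{-t}-4\sum_{t\ge1}\Big(\frac5{256}\Big)^t=\frac14-\frac{20}{251}>\frac16 .$$

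However, $\|v\|_1\le\frac52\cdot5^{i-1}$ and $\eta_i\le\lambda^{i-1}\gamma/32$. So (8) gives $\langle v,T_i\rangle\le5/32<1/6$, a contradiction.

**Conclusion.** The construction therefore stops in Case 3. By (I3), $R'$ contains pairs $(p,g)$ and $(p',g')$ with $q=\delta_a$ and $q=\delta_b$, respectively. By (7), $r_{p'}(g)=0$. Hence

$$B\big(\tfrac12(p+p')\big)\le\tfrac12\langle p+p',g\rangle=\tfrac12\big(B(p)+B(p')\big).$$

A minimizer $u$ for the midpoint exists, and by this inequality it minimizes both $\psi_p$ and $\psi_{p'}$.

By (I2), (10), and convexity, $L_p$ has slope at least $\eta/2$ to the right of $a$. Likewise, $L_{p'}$ has slope at most $-\eta/2$ to the left of $b$. Thus

$$\operatorname{reg}_p(h(u))+\operatorname{reg}_{p'}(h(u))\ge\eta(b-a)/2 .$$

The bias is at least $\eta(b-a)/4\ge2^{-16d-7}\gamma N_d$. ∎

## Appendix E: Proof of Theorem 8

**One output.** The lower bound is trivial if $a=0$. Otherwise, apply Lemma 10 with $\mathcal Y'=\{k\}$, $s=a$, and $\beta=\gamma/13$.

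For the upper bound, assume by symmetry that $a=k-1$, and use the rounding link.

If $\gamma\le1/2$, take $\psi_y(u)=|u-y|+4\gamma\max\{k-u,0\}$ on $[1,K]$. Then $\psi_y-\gamma\psi_k$ is convex, since its slope jumps by at least $4\gamma(1-\gamma)-2\gamma\ge0$ at $k$. The added term lies in $[0,4\gamma a]$, so the bias is at most $8\gamma a$.

If $\gamma>1/2$, take $\psi_y(u)=|u-y|$ on $[k,K]$. Now $\psi_k$ is affine, and the bias is at most $2a\le4\gamma a$.

**Two outputs.** On $[1,k]\times[k,K]$, let

$$\psi_y(u_1,u_2)=|u_1-\min\{y,k\}|+|u_2-\max\{y,k\}| .$$

The function $\psi_k$ is affine, so every $\psi_y-\gamma\psi_k$ is convex. The triangle inequality gives $\psi_y(u)\ge|u_1+u_2-k-y|$. Equality holds for all $y$ at $u=(\min\{z,k\},\max\{z,k\})$, for any label $z$.

Hence every minimizer of $\psi_p$ satisfies $\operatorname{reg}_p(u_1+u_2-k)=0$. Rounding $u_1+u_2-k$ gives a link with bias zero. ∎
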